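# Descartes' Rule of Signs for Radial Basis Function Neural Networks with Arbitrary Widths and Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a rule of signs for univariate Gaussian radial basis function (RBF) neural networks with no restriction on widths, centers, or bias. This solves an open problem of Schmitt (2002). The rule is complete: for any prescribed signs and widths, a multiset of real numbers is the zero set of some network if and only if the rule permits its cardinality. For zero bias and distinct widths, we also find the maximum number of zeros when the centers are prescribed. Further, we determine the Vapnik-Chervonenkis (VC) dimension for every choice of widths, and show that the pseudo-dimension of an unrestricted network with $k$ hidden units is exactly $4k+1$, or $4k-1$ for zero bias.

## 1 Introduction

Descartes' rule of signs tells from the signs of its coefficients how many positive zeros a real polynomial can have. It also exhausts this information, since every number permitted by the rule occurs (Grabiner, 1999; Albouy and Fu, 2014).

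Schmitt (2002) carried the rule over to Gaussian RBF networks with one input node. His main theorem, the strong RBF rule of signs, assumes zero bias and uniform widths. It states that the number of sign changes of the output weights, ordered by their centers, exceeds the number of zeros by a nonnegative even integer. He also gave a rule for uniform centers, and the bound $2k$ for $k$ hidden units of uniform width with a bias. He left a rule for nonuniform widths and centers as the principal open problem.

The best general bound obtained since then is due to Kalai et al. (2010). Using a theorem of Hummel and Gidas (1984) on the heat equation, they showed that a linear combination of $k$ Gaussians with distinct widths has at most $2k-2$ zeros. Zhang and Zhang (2026) and Nguyen et al. (2026) prove versions of this bound, the latter explicitly including repeated widths. Related zero counts are used by Darrow (2026), and Binyamini et al. (2026) approach Gaussian sums through Wronskians. The bound $2k-2$ is optimal in terms of $k$, but it ignores the signs and does not contain Schmitt's theorem. To our knowledge, the numbers of zeros possible for given signs have not been determined before.

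We define a number $s$ by a short recursion on the signs of the output weights, and show that every RBF network has $s$ zeros, or fewer by an even number. For uniform widths and zero bias this is Schmitt's theorem. For arbitrary widths and zero bias, $s$ never exceeds $2k-2$. Our main result is that the rule has a full converse. Whatever signs and widths are prescribed, every permitted number of zeros occurs, with arbitrary locations and multiplicities. We also give an exact rule for prescribed centers and distinct widths. These results are in Section 2.

Linear bounds on the VC dimension and the pseudo-dimension follow from any linear bound on the number of zeros. In Section 3 we obtain exact values. In particular, a network with $k$ hidden units and a bias has pseudo-dimension $4k+1$, although it has only $3k+1$ parameters.

Schmitt also showed that, for zero bias, requiring uniform widths can increase the size of a network by a factor of 1.5. He asked what happens for nonzero bias. In Section 4 we settle both cases for simulations that reproduce the sign of the output.

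## 2 Rules of Signs for RBF Neural Networks

Throughout, zeros are real and counted with multiplicity, and $Z(f)$ is the number of zeros of $f$. For a sequence $u$ of signs, $|u|$ is its length and $V(u)$ its number of sign changes.

**Definition 1.** *An RBF neural network with $k$ hidden units computes a function*
$$f(x)=w_0+\sum_{i=1}^k w_i\exp\left(-\frac{(x-c_i)^2}{\sigma_i^2}\right)$$
*with centers $c_i\in\mathbb R$, widths $\sigma_i>0$, weights $w_i\in\mathbb R$, and bias $w_0$. A nonzero bias is regarded as a term of width $\infty$. After terms with equal center and width have been merged and zero terms deleted, the terms of one width form a level. The levels are numbered $1,\dots,r$ by decreasing width. The pattern of the network is $(L_1,\dots,L_r)$, where $L_j$ lists the signs of the weights in level $j$ by increasing center.*

When counting zeros, we assume that at least one term remains.

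**Definition 2.** *Let $\varepsilon$ be the first sign in $L_1$. Put*
$$s_1=V(L_1),\qquad s_j=s_{j-1}+2m_j\quad(2\le j\le r),$$
*where $m_j$ is the greatest length of a subsequence $u$ of $L_j$ such that*
$$V(-\varepsilon,u)\le s_{j-1}.$$
*The sign count of the pattern is $s=s_r$.*

Subsequences may be empty and need not be contiguous. For example, the pattern $({+}{-},\,{-}{-}{+}{+})$ has sign count 9, and $({+}{-},\,{+}{+}{-}{-})$ has sign count 5. The bound $2k-2$ gives 10 in both cases.

### 2.1 Arbitrary Widths and Centers

**Theorem 1 (General RBF Rule of Signs).** *If $f$ is computed by an RBF neural network with sign count $s$, then $s-Z(f)$ is even and nonnegative.*

For the converse we shall have to control limits of networks. We therefore prepare the proof for *generalized networks*, in which the weights, including the bias, may be polynomials. The *word* $\omega(q)$ of a polynomial $q$ of degree $d$ is the alternating sequence of $d+1$ signs ending with the sign of its leading coefficient. The word of the zero polynomial is empty. For a generalized network, $L_j$ is the concatenation of the words in level $j$.

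The first term of level 1 dominates all other terms as $x\to-\infty$, and the last term of level 1 does so as $x\to+\infty$. Hence $f$ has sign $\varepsilon$ near $-\infty$ and the last sign of $L_1$ near $+\infty$. Being analytic, $f$ has finitely many zeros, and
$$Z(f)\equiv V(L_1)\pmod 2. \tag{1}$$

The first lemma is a form of Laguerre's rule for exponential sums and integrals, proved by his method (see Pólya and Szegő, 1976, Part V, Chapter 1).

**Lemma 2.** *Let $b_1<\dots<b_n$, let $q_1,\dots,q_n$ be real polynomials, and let*
$$H(x)=\int_{\mathbb R}e^{xy}\rho(y)\,dy+\sum_{i=1}^n q_i(x)e^{b_ix},$$
*where $\rho$ is continuous and the integral converges absolutely for all $x$. Suppose that either $\rho$ has no zeros outside $\{b_1,\dots,b_n\}$, or $\rho\equiv0$ and some $q_i\ne0$. Put*
$$W=(\rho_0,\omega(q_1),\rho_1,\dots,\omega(q_n),\rho_n),$$
*where $\rho_0,\dots,\rho_n$ are the signs of $\rho$ on the intervals cut out by the $b_i$, omitted if $\rho\equiv0$. Then $Z(H)\le V(W)$.*

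*Proof.* We use induction on $V(W)$. If $V(W)=0$, all $q_i$ are constant and all nonzero contributions to $H$ have the same sign, so $H$ has no zeros.

For $b\in\mathbb R$, the function $H'-bH$ has the same form as $H$, with $(y-b)\rho(y)$ and $q_i'+(b_i-b)q_i$ in place of $\rho$ and $q_i$. The signs to the left of $b$ are reversed and those to the right are kept. If $b=b_i$, the first sign of $\omega(q_i)$, if there is one, is deleted. For $V(W)>0$, choose $b$ as follows.

- If some $q_i$ has positive degree, take $b=b_i$.
- Otherwise, if $\rho\equiv0$, discard the zero terms and take $b$ between two neighboring exponents whose coefficients have opposite signs.
- Otherwise, take $b=b_i$ such that $(\rho_{i-1},\omega(q_i),\rho_i)$ contains a sign change. This segment becomes $(-\rho_{i-1},\rho_i)$.

In each case the hypotheses persist and $V(W)$ decreases by one. Rolle's theorem for $e^{-bx}H$ gives $Z(H)\le Z(H'-bH)+1$. □

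Next we remove the narrowest level. The idea of deconvolving until the narrowest Gaussians become point masses is that of Kalai et al. (2010). We apply it to a whole level and record which signs can create zeros.

**Lemma 3.** *Let $f$ be computed by a generalized network with $r\ge2$ levels. There is a function $g$, computed by a generalized network with the centers and words of the first $r-1$ levels, and a subsequence $u$ of $L_r$ such that*
$$V(-\varepsilon,u)\le Z(g)\qquad\text{and}\qquad Z(f)\le Z(g)+2|u|.$$
*Moreover, $u$ contains no two adjacent signs from the word of a single weight.*

*Proof.* Let $t$ be the squared width of level $r$, and define
$$Kh(x)=(\pi t)^{-1/2}\int_{\mathbb R} e^{-(x-y)^2/t}h(y)\,dy.$$
The operator $K$ maps $e^{-(x-c)^2/v}$ to a positive multiple of $e^{-(x-c)^2/(v+t)}$ and commutes with differentiation. Applying $(-d/dx)^l$ to a Gaussian multiplies it by a polynomial of degree $l$ with positive leading coefficient. Hence a term of finite squared width $\sigma^2>t$ is the image of a term with the same center, the same word, and squared width $\sigma^2-t$. On polynomials, $K$ is a bijection preserving degree and leading coefficient. Thus the first $r-1$ levels of $f$ sum to $Kg$, with $g$ as described.

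Now $e^{x^2/t}f(x)=H(2x/t)$, where $H$ is as in Lemma 2 with
$$\rho(y)=(\pi t)^{-1/2}e^{-y^2/t}g(y).$$
The $b_i$ are the centers of level $r$ together with the zeros of $g$. The words $\omega(q_i)$ concatenate to $L_r$. Further, $\rho_0=\varepsilon$ and $V(\rho_0,\dots,\rho_n)\le Z(g)$.

Let $u$ consist of those signs in each $\omega(q_i)$ that differ from $\rho_{i-1}$. As words alternate, no two of them are adjacent in one word. Reversing these signs turns $W$ into a sequence $W'$ that arises from $(\rho_0,\dots,\rho_n)$ by repeating entries. Each reversal alters the number of sign changes by at most two, so
$$Z(f)\le V(W)\le V(W')+2|u|\le Z(g)+2|u|.$$
Finally, $(\varepsilon,-u)$ is a subsequence of $W'$, whence $V(-\varepsilon,u)\le Z(g)$. □

*Proof of Theorem 1.* The parity follows from (1). For $r=1$, either $f$ is a nonzero constant or the bound is Lemma 2 with $\rho\equiv0$. For $r\ge2$, take $g$ and $u$ from Lemma 3. By induction $Z(g)\le s_{r-1}$. Hence $|u|\le m_r$ and $Z(f)\le s_r$. □

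For uniform widths and nonzero bias, $s$ is twice the number of weights whose sign is opposite to that of the bias. This sharpens Schmitt's bound $2k$.

The same induction gives a bound that disregards signs. It is a variant of the known bounds and serves here as a tool.

**Corollary 4.** *If $f$ is computed by a generalized network whose weights have degrees $d_i$, then*
$$Z(f)\le |L_1|-1+\sum_{i\text{ outside level }1}\bigl(2\lfloor d_i/2\rfloor+2\bigr).$$
*In particular, $Z(f)\le 2\sum_i(d_i+1)-2$, where the sum is over all terms.*

*Proof.* A single level has at most $|L_1|-1$ zeros, by Lemma 2 or because it is a polynomial. In Lemma 3, a weight of degree $d$ contributes at most $\lfloor d/2\rfloor+1$ signs to $u$. □

### 2.2 Prescribed Widths

We now show that signs and widths impose no restriction on the zeros beyond Theorem 1.

**Theorem 5 (Converse of the General RBF Rule of Signs).** *Fix a pattern $(L_1,\dots,L_r)$ with sign count $s$, widths $\tau_1>\dots>\tau_r$ for its levels, and increasing centers for level 1. The value $\tau_1=\infty$ is allowed if $|L_1|=1$. Let $\zeta$ be a multiset of $z$ real numbers, where $s-z$ is even and nonnegative. Then the weights and the remaining centers can be chosen so that the network has this pattern and its multiset of zeros is exactly $\zeta$.*

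For $r=1$ this is classical. For the pattern $({+},\,{-}\cdots{-})$ it is a form of generalized Gaussian quadrature (Karlin and Studden, 1966). The general statement resembles the fundamental theorem of algebra for monosplines (Karlin and Schumaker, 1967), and we use continuation, a standard method in that area. The difficulty is that centers may collide or escape to infinity. The following lemma will show that an escape costs a zero.

**Lemma 6.** *Let $I$ be a compact interval. For $g=0,\dots,p$, let $F_g^\nu$ be holomorphic on a fixed connected complex neighborhood of $I$ and real on the real axis. Suppose that $F_g^\nu\to F_g\not\equiv0$ uniformly as $\nu\to\infty$, and that $F_g$ has $z_g$ zeros in $I$. Let $\lambda_g^\nu\neq0$ and $\beta_g^\nu$ be real, with $|\beta_g^\nu-\beta_h^\nu|\to\infty$ for $g\ne h$. Then, for large $\nu$,*
$$\sum_{g=0}^p\lambda_g^\nu e^{\beta_g^\nu x}F_g^\nu(x)$$
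*has at most $p+z_0+\dots+z_p$ zeros in $I$.*

*Proof.* Surround $I$ by a closed rectangle, symmetric about the real axis, in which $F_p$ vanishes only at points of $I$. By Hurwitz's theorem, $F_p^\nu=P^\nu E^\nu$ for large $\nu$, where $P^\nu$ is a real monic polynomial of degree $z_p$ whose roots converge to these zeros. The functions $E^\nu$ converge uniformly on the boundary, and hence on the rectangle, to a function $E$ without zeros. This settles $p=0$.

For $p>0$, divide the sum by $e^{\beta_p^\nu x}E^\nu$ and differentiate $z_p+1$ times. By Rolle's theorem, at most $z_p+1$ zeros in $I$ are lost. With $\gamma_g=\beta_g^\nu-\beta_p^\nu$, the result is
$$\sum_{g<p}\lambda_g^\nu\gamma_g^{z_p+1}e^{\gamma_gx}\left(1+\frac1{\gamma_g}\frac d{dx}\right)^{z_p+1}\frac{F_g^\nu}{E^\nu}.$$
The last factors converge uniformly near $I$ to $F_g/E$, so induction on $p$ applies. □

Call a pattern *full* if $L_1$ alternates and $m_j=|L_j|$ for all $j\ge2$.

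**Lemma 7.** *Theorem 5 holds if the pattern is full and $z=s$.*

*Proof.* Let there be $n$ terms in level 1 and $N$ other terms, so that $z=n-1+2N$. We may assume $z>0$. Keep $\tau_1$ and the centers of level 1 fixed, and let the first weight have absolute value 1. The other weights and centers form a vector $\theta\in\mathbb R^z$. The vectors giving the required pattern form an open set $\Theta$.

Let $B$ be the convex open set of pairs $(\tau,\zeta)$ with $\tau=(\tau_2,\dots,\tau_r)$, $\tau_1>\tau_2>\dots>\tau_r>0$, and $\zeta\in\mathbb R^z$. With $f$ the function of the network, consider the vector of divided differences
$$\Phi(\theta,\tau,\zeta)=\bigl(f[\zeta_1],\,f[\zeta_1,\zeta_2],\,\dots,\,f[\zeta_1,\dots,\zeta_z]\bigr).$$
The map $\Phi$ is smooth, also where nodes coincide. It vanishes if and only if $f$ vanishes on $\zeta$ with multiplicities, and then $f$ has no further zeros by Theorem 1. Let $A$ be the set of points of $B$ at which $\Phi=0$ has a solution $\theta\in\Theta$. We show that $A$ is nonempty, open, and closed in $B$. Then $A=B$.

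*The set $A$ is nonempty.* Some nontrivial combination of the $n$ terms of level 1 vanishes at $n-1$ distinct points. By Theorem 1, its weights are nonzero and alternate, and its zeros are simple. Scale it to have the required first weight.

Suppose that $f$ has pattern $(L_1,\dots,L_{j-1})$ and $s_{j-1}$ simple zeros. Its signs on the $s_{j-1}+1$ resulting intervals are $\varepsilon,-\varepsilon,\dots$. Since $V(-\varepsilon,L_j)\le s_{j-1}$, there are increasing points at which $-f$ has the signs $L_j$. For each such point $c$, add a unit with center $c$, weight $-2f(c)$, and width $\tau_j$. As $\tau_j\to0$, the new function tends to $-f$ at these points and to $f$ elsewhere. For small $\tau_j$ it therefore has at least $s_j$ distinct zeros. By Theorem 1 they are simple and there are no others. Continuing up to $j=r$ gives a point of $A$.

*The set $A$ is open.* We show that $\partial\Phi/\partial\theta$ is invertible, so that the implicit function theorem applies. A nonzero vector in its kernel gives a directional derivative $h$ of $f$ that vanishes on $\zeta$. Since the weights of $f$ are nonzero, $h$ is computed by a generalized network with at least one term. This network has at most $n-1$ terms of width $\tau_1$, with constant weights, and at most $N$ other terms, with weights of degree at most 1. Corollary 4 gives $Z(h)\le n-2+2N$ if a term of width $\tau_1$ is present, and $Z(h)\le2N-1$ otherwise. Both bounds contradict $Z(h)\ge z$.

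*The set $A$ is closed.* Let $f^\nu$ be solutions for points $(\tau^\nu,\zeta^\nu)\to(\tau,\zeta)\in B$. We pass to subsequences freely and mostly suppress $\nu$. Each term is a multiple of $\exp(-a_ix^2+b_ix)$, where $a_i=\sigma_i^{-2}$ and $b_i=2c_i\sigma_i^{-2}$. Both numbers are 0 for the bias.

We may assume that every difference $b_i-b_l$ has a limit in $[-\infty,\infty]$. Put two terms in the same class if this limit is finite. Let the classes be $C_0,\dots,C_p$, where $C_0$ contains level 1. Let $N_g$ be the number of terms of $C_g$ outside level 1. Set $\beta_0=0$, and for $g\ge1$ set $\beta_g=b_i$ for one fixed term $i$ of $C_g$. Then $e_i=b_i-\beta_g$ converges for every $i\in C_g$. The terms of $C_g$ with the same level and the same limit of $e_i$ form a *cluster*.

In a cluster of $d$ terms, the numbers $e_i$ are distinct. The successive divided differences of $\exp(-ax^2+ex)$ with respect to $e$, taken at these numbers, are a basis for the span of the functions $\exp(-ax^2+e_ix)$. This basis converges locally uniformly on $\mathbb C$ to
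$$\frac{x^l}{l!}\exp(-a^*x^2+e^*x),\qquad 0\le l<d,$$
where $a^*,e^*$ are the limits for the cluster. Express the part of $e^{-\beta_gx}f^\nu$ belonging to $C_g$ in these bases, and let $\lambda_g>0$ be the norm of its coefficient vector. We may assume that the normalized vectors converge. Then
$$f^\nu=\sum_{g=0}^p\lambda_ge^{\beta_gx}F_g^\nu,\qquad F_g^\nu\to F_g.$$
Each $F_g$ is computed by a generalized network. A cluster of $d$ terms contributes either nothing or one term whose weight has degree less than $d$. Different clusters of $C_g$ have different pairs $(a^*,e^*)$, and at least one contributes. Thus $F_g\not\equiv0$.

Corollary 4 yields
$$Z(F_0)\le n-1+2N_0,\qquad Z(F_g)\le2N_g-2\quad(g\ge1). \tag{2}$$
Moreover, equality for $F_0$ requires that every cluster of $C_0$ is a single term and contributes. Indeed, if no term of level 1 contributes, then $Z(F_0)\le2N_0-2$. If $n'\ge1$ of them do, they account for $n'-1$ in the bound, and any other contributing cluster accounts for at most $d+1$. This is less than $2d$ unless $d=1$.

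Apply Lemma 6 on an interval containing all $\zeta^\nu$. By (2),
$$z\le p+(n-1+2N-2p)=z-p.$$
So $p=0$, and equality holds for $F_0$. Hence no centers escape or collide, and no normalized weight tends to zero. The limit $F_0$ is therefore an ordinary network with the given pattern, the given centers in level 1, and widths $\tau$. It vanishes on $\zeta$ by continuity of divided differences. A positive multiple of it shows that $(\tau,\zeta)\in A$. □

*Proof of Theorem 5.* We first select a full subpattern with sign count $z$. If $z\le s_1$, take the first sign of each of the first $z+1$ runs of equal signs in $L_1$. Otherwise $s_{j-1}<z\le s_j$ for some $j$. Then take the first sign of every run in $L_1$, subsequences attaining $m_2,\dots,m_{j-1}$, and the first $(z-s_{j-1})/2$ signs of a subsequence attaining $m_j$. Empty levels are dropped. By parity, the last sign selected from $L_1$ equals the last sign $\eta$ of $L_1$.

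Lemma 7 gives a function $f_\theta$ with the selected terms and with zeros $\zeta$. Give the omitted terms outside level 1 any centers compatible with the order in the pattern. Let $h$ be the sum of all omitted terms, with weights $\pm1$ as the pattern demands. Let $\psi$ be the last term of level 1, taken with weight 1. Since $\partial\Phi/\partial\theta$ is invertible, for small $\delta>0$ there are parameters $\theta(\delta)\to\theta$ such that
$$f^{(\delta)}=f_{\theta(\delta)}+\delta\eta\psi+\delta^2h$$
vanishes on $\zeta$. If $z=0$, no adjustment is needed. This function has the prescribed pattern, widths, and centers in level 1.

It remains to exclude further zeros. There are constants $R$ and $C$, independent of small $\delta$, with the following properties. For $x\le-R$, the first term of $f^{(\delta)}$ dominates the rest. For $x\ge R$, we have $\eta f_{\theta(\delta)}>0$ and $|h|\le C\psi$, so $\eta f^{(\delta)}>0$ once $C\delta<1$. On $[-R,R]$ there are at most $z$ zeros for small $\delta$, by Lemma 6 with $p=0$. □

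### 2.3 Prescribed Centers

The sign count does not compare centers from different levels. For zero bias and distinct widths we can say exactly how much is gained by knowing them. They matter only when the widest units share a center.

**Theorem 8 (RBF Rule of Signs for Prescribed Centers).** *Let $f$ be computed by an RBF neural network with zero bias, nonzero weights, and widths $\sigma_1>\dots>\sigma_k$. Let $n$ be the largest index such that $c_1=\dots=c_n$ or $w_1,\dots,w_n$ all have the same sign. Let $v$ be the number of sign changes of $w_1,\dots,w_n$. Then*
$$Z(f)\le2v+2(k-n).$$
*For every choice of the centers and of the signs, equality holds for suitable weights and widths $\sigma_1>\dots>\sigma_k$.*

*Proof.* Applying Lemma 3 $k-n$ times gives $Z(f)\le Z(g)+2(k-n)$, where $g$ has the centers and signs of the first $n$ units. If $v=0$, then $g$ has no zeros. Otherwise $g(x)=G((x-c_1)^2)$, where $G$ is an exponential sum with at most $v$ zeros by Lemma 2. Hence $Z(g)\le2v$.

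For equality, translate so that $c_1=0$. Consider sums
$$F(u)=\sum_i w_i\exp(-a_iu^2+2c_iu),\qquad0=a_1<a_2<\cdots, \tag{3}$$
with the prescribed centers and signs. If $\sigma_i^2=T-a_i$, then $e^{Tu^2}f(Tu)\to F(u)$ as $T\to\infty$. So it suffices to find a sum (3) with $k$ terms that changes sign $2v+2(k-n)$ times.

We use that a sum $G(y)=\sum_{i\le n}w_ie^{-(i-1)y}$ with the prescribed signs can be given any $v$ distinct points as its zeros, all simple. This is Theorem 5 for the uniform-width network $e^{-y^2}G(y)$. If $k=n$, the case $v=0$ is trivial, and for $v>0$ we take $F(u)=G(u^2)$ with positive zeros for $G$.

Now let $k>n$. Call $F$ *pinned* if it has a simple zero at 0. We append a term with center $c$ and sign $\eta$ by adding
$$E(u)=\eta\delta\bigl(\exp(-au^2+2cu)-1\bigr),\qquad\delta>0.$$
The constant $-\eta\delta$ is absorbed into $w_1$.

*A pinned sum can be extended by any term so that it stays pinned and gains two sign changes.* Fix points witnessing the sign changes of $F$. Take $\delta$ so small that subtracting $\eta\delta$ preserves the signs of $w_1$ and of $F$ at these points, and that $F'(0)+2c\eta\delta\ne0$. Add two witnesses $\pm\kappa$, nearer to 0 than the others, where $F-\eta\delta$ has sign $-\eta$. For large $a$, the function $F+E$ has the same signs as $F-\eta\delta$ at all witnesses. It is pinned, so it also takes the sign $\eta$ in $(-\kappa,\kappa)$. This proves the claim.

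It remains to construct a pinned sum of the first $n+1$ terms with $2v+2$ sign changes.

Suppose $v=0$. By maximality of $n$, the sign of $w_{n+1}$ differs from the preceding ones, and $c_1,\dots,c_{n+1}$ are not all equal. Choose $w_1,\dots,w_n$ with $\sum_{i\le n}w_i(c_i-c_{n+1})\ne0$, and put $w_{n+1}=-\sum_{i\le n}w_i$. Then $F$ is pinned and tends to $w_1$ at $\pm\infty$, so it changes sign at least twice.

Suppose $v\ge1$. Then $c_1=\dots=c_n=0$ and $c=c_{n+1}\ne0$. By reflection we may assume $c>0$. Give $G$ the zeros $0,1,\dots,v-1$. After scaling, and reversing all prescribed signs if necessary, $G'(0)=1$. Let $\eta$ be the sign of $w_{n+1}$. We choose $\delta$ and $a>0$ so that $M(u)=u^2+E(u)$ takes the signs $+,-,+,-,+$ at five increasing points.

- For $\eta=+$, take $\delta=1$ and $a$ large. Then $M(\pm2)>0>M(\pm\frac12)$, and $M$ is positive just to the right of 0.
- For $\eta=-$, take $\delta<e^{-2c}$. Then $M(\pm1)>0$, and $M$ is negative just to the right of 0. Choose $u_1>1$ with $\delta(e^{2cu_1}-1)>u_1^2$, and then $a$ so small that $M(u_1)<0$. For large $u$, $M$ is positive again.

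For small $\lambda>0$, the function $F(u)=\lambda^{-1}G(\lambda u^2)+E(u)$ has the form (3) and is pinned. It tends to $M$ as $\lambda\to0$, so it inherits the five signs. Since $E$ is bounded, $F$ also has sign $(-1)^j$ at $\pm\sqrt{(j+\frac12)/\lambda}$ for $0\le j<v$. Altogether it changes sign at least $4+2(v-1)=2v+2$ times. □

The upper bound and its proof remain valid if a nonzero bias is counted as the first unit and assigned the center of the second. In this form it contains Schmitt's rule for uniform centers, with the weights listed by decreasing width.

## 3 Exact Values of VC Dimension and Pseudo-Dimension

**Definition 3.** *A class $\mathcal F$ of real functions shatters a finite set $S\subseteq\mathbb R^2$ if every subset of $S$ equals $\{(x,y)\in S:f(x)\ge y\}$ for some $f\in\mathcal F$. The pseudo-dimension of $\mathcal F$ is the greatest size of a shattered set. The VC dimension is the greatest size of a shattered subset of $\mathbb R\times\{0\}$.*

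The passage from zeros to upper bounds is standard and follows Schmitt (2002). The matching lower bounds are the point of this section.

### 3.1 VC Dimension

**Theorem 9.** *Consider a univariate RBF neural network with $k\ge1$ hidden units whose widths are fixed arbitrarily, exactly $n$ of them being equal to the largest. Its VC dimension is $2k-n$ for zero bias and $2k+1$ for variable bias.*

*Proof.* Let $m$ be the claimed value. By Corollary 4, every nonzero function of the network has at most $m-1$ zeros. A function that is alternately negative and nonnegative at $m+1$ points has at least $m$ zeros, counted with multiplicity. This gives the upper bound.

Now label any $m$ points with signs, and let $\varepsilon$ be the leftmost label. Let $L_1$ alternate starting with $\varepsilon$. It consists of the $n$ widest units for zero bias, and of the bias otherwise. Let all other signs be $-\varepsilon$. This pattern has sign count $m-1$. By Theorem 5, we can put a simple zero between any two neighbors with different labels, and all remaining zeros to the right of the points. □

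The case $n=k$ is due to Schmitt. For variable widths the same proof gives $2k-1$ and $2k+1$.

### 3.2 Pseudo-Dimension

Consider points $(x_0,y_0),\dots,(x_m,y_m)$ with distinct abscissas. Call this set *flexible* for a network if there is some $\gamma>0$ with the following property. For every $e\in\{-1,1\}^m$, the network computes functions $f_{e,t}$, with parameters continuous in $t\in[-\gamma,\gamma]$, such that
$$f_{e,t}(x_0)=y_0+t,\qquad e_i\bigl(f_{e,t}(x_i)-y_i\bigr)>0\quad(1\le i\le m).$$
A flexible set is shattered.

**Lemma 10.** *A network with one hidden unit has a flexible set of three points for zero bias, and of five points for variable bias.*

*Proof.* At a unit with center $c$, width 1, and nonzero weight, the derivatives with respect to weight, center, and width span the functions $P(x)e^{-(x-c)^2}$ with $\deg P\le2$. By the inverse function theorem, any three points on its graph form a flexible set.

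For variable bias, take
$$g_1(x)=2e^{-(x+2)^2},\qquad g_2(x)=1-2e^{-(x-2)^2}.$$
The difference $g_1-g_2$ is even, negative at 0 and near infinity, and positive at 2. So the functions agree at four points $\pm p,\pm q$ with $0<p<q$.

We claim that, at both $g_1$ and $g_2$, the map from the four parameters to the values at these points has an invertible derivative. Otherwise $e^{(x-c)^2}$ would agree there with a polynomial of degree at most 2, for $c=-2$ or $c=2$. Its third divided difference $\Delta(c)$ at these points would then vanish. But $\Delta(0)=0$ by symmetry, and $\Delta'(c)<0$ for all $c$, because the fourth derivative of $e^{x^2}$ is positive. This proves the claim.

Thus the four values can be varied freely and continuously near either function. As $g_1(0)<\frac12<g_2(0)$, the choice between the two functions sets the label of $(0,\frac12)$. This point and the four intersection points form a flexible set, with any of the latter as $(x_0,y_0)$. □

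**Theorem 11.** *The pseudo-dimension of a univariate RBF neural network with $k\ge1$ hidden units, variable centers, and variable widths is $4k-1$ for zero bias and $4k+1$ for variable bias.*

*Proof.* A shattered set of $m\ge2$ points has distinct abscissas. The difference of the functions realizing its two alternating labelings has at least $m-1$ zeros and is computed with at most $2k$ hidden units. Corollary 4 gives $m-1\le4k-2$ for zero bias and $m-1\le4k$ in general.

For the lower bound, by Lemma 10 it suffices to show that one more hidden unit enlarges a flexible set by four points. The idea is that, near $x_0$, the old network can serve as a variable bias for a new narrow unit.

Let $(x_i,y_i)$, $f_{e,t}$, and $\gamma$ belong to a flexible set. Let $(u_0,v_0),\dots,(u_4,v_4)$ be the five points of Lemma 10, translated so that $u_0=0$. Write their functions as $g_{e',t}=\beta_{e',t}+\psi_{e',t}$ for $|t|\le\gamma'$, where $\beta_{e',t}$ is the bias. Choose $\alpha>0$ with $\alpha|\beta_{e',t}|\le\gamma$ for all $e'$ and $t$. For small $\kappa>0$, replace $(x_0,y_0)$ by the five points
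$$(x_0+\kappa u_j,\;y_0+\alpha v_j),\qquad0\le j\le4,$$
and use the functions
$$f_{e,\,\alpha\beta_{e',t}}(x)+\alpha\,\psi_{e',t}\!\left(\frac{x-x_0}{\kappa}\right).$$
These need one more hidden unit and no additional bias. Their value at $x_0$ is exactly $y_0+\alpha v_0+\alpha t$. As $\kappa\to0$, their values at $x_0+\kappa u_j$ tend to $y_0+\alpha g_{e',t}(u_j)$, and the new unit tends to 0 at the old points $x_i$, $i\ge1$. By compactness, the convergence is uniform in $t$, and the required strict inequalities have a uniform margin in the limit. So the new set is flexible for small $\kappa$. □

## 4 Computational Complexity

Gaussians with different parameters are linearly independent, so in general a uniform-width network cannot reproduce the values of a nonuniform one. We say that a network *sign-simulates* another if the two are positive, zero, and negative at the same inputs. Schmitt's factor 1.5 comes from counting zeros and applies to this notion.

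**Corollary 12.** *Let $\sigma>0$ and $k\ge1$ be arbitrary.*

*(a) Every zero-bias RBF network with $k$ hidden units is sign-simulated by a zero-bias network with at most $2k-1$ hidden units of width $\sigma$. Some such network, using at most two widths, cannot be sign-simulated with zero bias, uniform widths, and fewer than $2k-1$ units.*

*(b) Every RBF network with nonzero bias and $k$ hidden units is sign-simulated by a network with nonzero bias and at most $k$ hidden units of width $\sigma$.*

*Proof.* We may assume that the given function is nonzero. It suffices to reproduce its $z$ zeros, with multiplicities, and its sign $\varepsilon$ near $-\infty$.

In (a), $z\le2k-2$. Apply Theorem 5 to a single alternating level of length $z+1$ that starts with $\varepsilon$. For the lower bound, Theorem 5 gives a network with $k$ units, pattern $({+},\,{-}\cdots{-})$, and $2k-2$ simple zeros. By Theorem 1, a single level needs $2k-1$ units for that many zeros.

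In (b), $z$ is even and at most $2k$. Apply Theorem 5 with a bias of sign $\varepsilon$ and $z/2$ units of sign $-\varepsilon$. □

## 5 Conclusion

Theorems 1 and 5 together describe all zero sets of univariate Gaussian RBF networks with given signs and widths. The only constraints are a bound and a parity condition, both read off from the signs. We have also found the exact VC dimension for all fixed widths, the exact pseudo-dimension of unrestricted networks, and the exact cost of uniform widths in sign simulation.

Theorem 8 is shown to be exact only for zero bias and distinct widths. We do not know the maximum number of zeros for prescribed centers when widths may repeat or a bias is present, nor when centers and widths are both prescribed. The exact pseudo-dimension for a fixed uniform width and variable bias is not determined here either.
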